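# A short proof that the plain Newton-min algorithm can cycle on linear complementarity problems with a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ben Gharbia and Gilbert proved that, for all integers $3\le p\le n$, the plain Newton-min algorithm has a cycle of $p$ points on some linear complementarity problem $0\le x\perp(Mx+q)\ge0$ whose matrix is a P-matrix of order $n$. Their proof uses two families of matrices, according to the parity of $p$, and most of it is spent establishing P-matricity. We give a proof of a few lines that covers all $n$ and $p$ at once. Our matrix is the identity plus a skew-symmetric matrix, so its P-matricity is immediate, and the cycle can be read from its columns. We also give a short proof of their companion result, that the algorithm converges for a P-matrix of order 1 or 2.

**Key-words:** cycling, linear complementarity problem, Newton-min algorithm, P-matrix, skew-symmetric matrix.

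## 1 Introduction

Given a real $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem

$$\mathrm{LC}(M,q):\qquad 0\le x\perp(Mx+q)\ge0$$

asks for a vector $x$ such that $x$ and $Mx+q$ are componentwise nonnegative and orthogonal. One calls $M$ a *P-matrix* when all its principal minors are positive. These are exactly the matrices for which the problem has one and only one solution for every $q$ [15].

The problem can be rewritten as the equation $\min(x,Mx+q)=0$, and the *plain Newton-min algorithm* applies undamped Newton steps to that equation. The method appears in the work of Aganagić [1, 1984] and is also known as the primal-dual active set strategy [11, 2003]. It terminates when $M$ is a P-matrix with nonpositive off-diagonal entries [12, 2004]. Ben Gharbia and Gilbert [3, 2009] showed that P-matricity alone is not sufficient. Their main theorem [3, proposition 3.7] states that a cycle of $p$ points can occur with a P-matrix of order $n$ whenever $3\le p\le n$. They also proved convergence for P-matrices of order $n\le2$.

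Several other examples of cycling are known. Foniok, Fukuda, Gärtner, and Lüthi [10, 2009] describe the iteration as greedy principal pivoting. They refer to Murty [14, 1988] for its possible failure and observe that it cycles on the order 3 member of a family studied by Morris [13, 2002]. Three-dimensional examples with symmetric positive definite data are given by Curtis, Han, and Robinson [8, 2015] and, for the related equation $\max(x,0)+Tx=b$, by Armijo, Bello-Cruz, and Haeser [2, 2022]. Chen and Xia [6, 2026] report cycling of the Newton iteration on a contractive absolute value equation.

The only proof we know that covers all $n$ and $p$ is that of [3], which has three parts. For odd $p$, it takes a circulant matrix of Morris's type and proves P-matricity by propagating signs around the cycle. For even $p$, that matrix cannot both produce the cycle and be a P-matrix. A further diagonal is therefore added, the symmetric part is diagonalized by roots of unity, and a two-parameter quadratic polynomial is studied on $[-1,1]$. Finally, a block construction handles $p<n$.

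We keep the vector $q$ and the cycle of [3], as well as the idea, used there for even $p$, of making the symmetric part of $M$ positive definite. Our contribution is the choice of the matrix. The cycle needs one large positive entry in each of $p$ columns, but it imposes no lower bound on the other off-diagonal entries. Each large entry can therefore be balanced by its opposite in the transposed position. The symmetric part of $M$ then becomes the identity, and the parity distinction, the spectral computation, and the separate treatment of $p<n$ all disappear.

Section 2 specifies the algorithm. Section 3 proves the nonconvergence theorem, using only elementary linear algebra. Section 4, which is independent of section 3, shows that neither $p\ge3$ nor $n\ge3$ can be relaxed. Section 5 points out two questions that the construction leaves aside.

## 2 The algorithm

Let $M$ be a P-matrix. For $I\subseteq\{1,\dots,n\}$, the linear system

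$$x_i=0\quad(i\notin I),\qquad (Mx+q)_i=0\quad(i\in I) \tag{2.1}$$

has a unique solution, because the principal submatrices of $M$ are nonsingular. We denote this solution by $\xi(I)$. Following [3], we call the points $\xi(I)$ *nodes*.

**Algorithm 2.1 (plain Newton-min)** Take $x^1\in\mathbb R^n$ and repeat the following steps for $k=2,3,\dots$

1. Set $x:=x^{k-1}$. Stop if $x$ solves $\mathrm{LC}(M,q)$.
2. Select an index set $I^k$ such that
$$\{i: x_i>(Mx+q)_i\}\ \subseteq\ I^k\ \subseteq\ \{i: x_i\ge(Mx+q)_i\}.$$
3. Set $x^k:=\xi(I^k)$.

This is algorithm 2.1 of [3]. Step 2 leaves a choice for the indices at which there is a tie, $x_i=(Mx+q)_i$. All the results below hold however these choices are made.

## 3 Nonconvergence for $n\ge3$

We write $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$, $\mathbf 1$ for the sum of these vectors, and $\mathrm{Id}$ for the identity matrix.

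**Example 3.1** Let $3\le p\le n$. For $j\in\{1,\dots,p\}$, let $j^+$ and $j^-$ be the successor and the predecessor of $j$ in the cyclic order $1\to2\to\dots\to p\to1$. Define

$$M=\mathrm{Id}+2(S-S^\top)\qquad\text{and}\qquad q=\mathbf 1,\qquad\text{where}\quad S:=\sum_{j=1}^p e_{j^+}e_j^\top .$$

Thus $Se_j=e_{j^+}$ and $S^\top e_j=e_{j^-}$ for $j\le p$. □

**Proposition 3.2 (nonconvergence for $n\ge3$)** *Let $3\le p\le n$ and let $M$ and $q$ be as in example 3.1. Then $M$ is a P-matrix, and algorithm 2.1, started at $-e_1$, runs forever through the cycle of $p$ distinct nodes*

$$-e_1\to-e_2\to\dots\to-e_p\to-e_1 .$$

PROOF. A principal submatrix $N$ of $M$ is an identity matrix plus a skew-symmetric matrix, so $v^\top Nv=v^\top v$ for every real vector $v$. Hence any real eigenvalue of $N$ equals 1. The other eigenvalues come in conjugate pairs, so $\det N>0$. Thus $M$ is a P-matrix.

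Now let $x=-e_j$ with $j\le p$. Since $x_j<0$, this point is not a solution. We have

$$Mx+q=x+\bigl(\mathbf 1-2e_{j^+}+2e_{j^-}\bigr), \tag{3.1}$$

where $j^-$, $j$, $j^+$ are distinct because $p\ge3$. The $j$th component of (3.1) vanishes, which shows that $-e_j=\xi(\{j\})$ for every $j\le p$. The vector in parentheses is negative at the index $j^+$ and positive at all the others. Step 2 must therefore select $\{j^+\}$, and the iterate following $-e_j$ is $\xi(\{j^+\})=-e_{j^+}$. □

This proves proposition 3.7 of [3] in full. Note that no tie occurs along the cycle, even when $p<n$. Since the principal minors and the nodes $\xi(\{j\})$ depend continuously on the data, every problem close enough to example 3.1 also has a P-matrix and a cycle of $p$ nodes.

For $n=p=3$ and $n=p=4$, the matrices are

$$\begin{pmatrix}1&-2&2\\2&1&-2\\-2&2&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-2&0&2\\2&1&-2&0\\0&2&1&-2\\-2&0&2&1\end{pmatrix}.$$

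At $x=-e_1$, the vector $Mx+q$ is respectively $(0,-1,3)$ and $(0,-1,1,3)$, so the next index set is $\{2\}$ in both cases.

## 4 Convergence for $n=1$ or $2$

This section uses one classical result, due to Fiedler and Pták [9] (see also [7, theorem 3.3.4]):

$$\text{if $M$ is a P-matrix and $z\neq0$, then $z_i(Mz)_i>0$ for some index $i$.} \tag{4.1}$$

We derive from it a single comparison between two nodes, which replaces the separate sign analyses of 2-cycles and 3-cycles in [3, lemmas 4.3 and 4.4]. In the absence of ties, this comparison is a known property of the cube orientations of Stickney and Watson [16, 1978], in the form given by Szabó and Welzl [17, 2001]. We prove it directly, with ties allowed. The symbol $\triangle$ denotes the symmetric difference of sets.

**Lemma 4.1 (comparison of two nodes)** *Let $M$ be a P-matrix and let $x=\xi(I)$ and $y=\xi(J)$ be distinct nodes. Let $I'$ and $J'$ be sets that step 2 may select at $x$ and at $y$, respectively. Then some index belongs to $I\triangle J$ but not to $I'\triangle J'$. In particular, $I'$ and $J'$ are not complementary in $\{1,\dots,n\}$.*

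PROOF. Put $u:=Mx+q$ and $v:=My+q$. By (4.1) with $z=x-y$, there is an index $i$ such that $(x_i-y_i)(u_i-v_i)>0$. By (2.1), the first factor vanishes if $i\notin I\cup J$ and the second vanishes if $i\in I\cap J$. Hence $i\in I\triangle J$, and by symmetry we may assume that $i\in I\setminus J$. Then $u_i=y_i=0$, so

$$(x_i-u_i)(y_i-v_i)=-x_iv_i=(x_i-y_i)(u_i-v_i)>0 .$$

If the two factors on the left are positive, $i$ belongs to both $I'$ and $J'$. If they are negative, it belongs to neither. □

The next lemma corresponds to [3, lemmas 4.1 and 4.3]. A converse for 2-cycles is established in [4, 5].

**Lemma 4.2 (no cycle of length 1 or 2)** *If $M$ is a P-matrix, the iterates of algorithm 2.1 satisfy $x^{k+1}\ne x^k$ and $x^{k+2}\ne x^k$, whenever these points are generated.*

PROOF. Suppose that $x^{k+1}=x^k=:x$. Steps 2 and 3 give $x_i\ge(Mx+q)_i=0$ for $i\in I^{k+1}$ and $(Mx+q)_i\ge x_i=0$ for $i\notin I^{k+1}$. So $x^k$ is a solution, and the algorithm would have stopped there.

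Suppose now that $x^{k+2}=x^k$. Then $x^k=\xi(I^{k+2})$ and $x^{k+1}=\xi(I^{k+1})$ are distinct nodes, at which the algorithm selects $I^{k+1}$ and $I^{k+2}$, respectively. The two symmetric differences in lemma 4.1 are then equal, a contradiction. □

The last argument looks at two complementary index sets. A similar use of opposite quadrants is made in [2, theorem 2.2], for symmetric positive definite data.

**Proposition 4.3 (convergence for $n=1$ or $2$)** *Let $M$ be a P-matrix of order $n\le2$. For any $q$ and any starting point $x^1\in\mathbb R^n$, algorithm 2.1 reaches a solution after at most three executions of step 3.*

PROOF. Otherwise $x^5$ is generated. By lemma 4.2, the nodes $x^3,x^4,x^5$ are distinct, so $I^3,I^4,I^5$ are three distinct subsets of $\{1,\dots,n\}$. This is impossible if $n=1$. If $n=2$, the four subsets form two complementary pairs, so two of $I^3,I^4,I^5$ are complementary. But these sets were selected at the nodes $x^2,x^3,x^4$, which are also distinct by lemma 4.2. This contradicts lemma 4.1. □

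## 5 Perspective

Example 3.1 owes its cycle entirely to the skew-symmetric part of $M$. It therefore says nothing about the cycle lengths that are possible for symmetric positive definite matrices, the case arising in convex quadratic optimization.

For general P-matrices of order $n$, proposition 3.2 and lemma 4.2 determine the possible lengths up to $n$, but longer cycles exist. For instance, take $q=\mathbf 1$ and the block diagonal matrix formed from the two matrices displayed at the end of section 3. The algorithm acts on the two blocks independently, which gives a cycle of 12 nodes in dimension 7. We do not address here which lengths greater than $n$ can occur.

## References

[1] M. Aganagić (1984). Newton's method for linear complementarity problems. *Mathematical Programming*, 28, 349–362.

[2] N.F. Armijo, Y. Bello-Cruz, G. Haeser (2022). On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945.

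[3] I. Ben Gharbia, J.Ch. Gilbert (2009). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Research Report 7160, INRIA. Journal version: *Mathematical Programming*, 134 (2012), 349–364. Statement numbers and descriptions of proofs refer to the 2009 report.

[4] I. Ben Gharbia, J.Ch. Gilbert (2013). An algorithmic characterization of P-matricity. *SIAM Journal on Matrix Analysis and Applications*, 34, 904–916.

[5] I. Ben Gharbia, J.Ch. Gilbert (2019). An algorithmic characterization of P-matricity II: adjustments, refinements, and validation. *SIAM Journal on Matrix Analysis and Applications*, 40, 800–813.

[6] C. Chen, Y. Xia (2026). Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763.

[7] R.W. Cottle, J.-S. Pang, R.E. Stone (2009). *The Linear Complementarity Problem*. Classics in Applied Mathematics 60. SIAM, Philadelphia.

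[8] F.E. Curtis, Z. Han, D.P. Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60, 311–341.

[9] M. Fiedler, V. Pták (1962). On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12, 382–400.

[10] J. Foniok, K. Fukuda, B. Gärtner, H.-J. Lüthi (2009). Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42, 187–205.

[11] M. Hintermüller, K. Ito, K. Kunisch (2003). The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13, 865–888.

[12] Ch. Kanzow (2004). Inexact semismooth Newton methods for large-scale complementarity problems. *Optimization Methods and Software*, 19, 309–325.

[13] W. Morris (2002). Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92A, 285–296.

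[14] K.G. Murty (1988). *Linear Complementarity, Linear and Nonlinear Programming*. Heldermann, Berlin.

[15] H. Samelson, R.M. Thrall, O. Wesler (1958). A partition theorem for Euclidean n-space. *Proceedings of the American Mathematical Society*, 9, 805–807.

[16] A. Stickney, L. Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3, 322–333.

[17] T. Szabó, E. Welzl (2001). Unique sink orientations of cubes. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 547–555.
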